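# Stochastic Online Learning with Foreseen Graph Feedback: A Cube-Root Law for Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

With probabilistic graph feedback, the regret is asymptotically of order $c^*\log T$, where the constant $c^*$ of Li, Chen, Wen and Leung depends on the graph only through the expected feedback. We determine how far this can be improved by a learner who knows every realization of the graph in advance. For $K$ self-observing Gaussian arms with comparable gaps, the largest improvement is a factor of order (a) $\min\{K,\log T/\log\log T\}$ in the one-step case and (b) $\min\{K,K^{1/3}\log^{2/3}T\}$ in the cascade case. We prove finite-time lower bounds on every graph and construct examples that match them up to universal constants, for every ratio between the gaps. The cascade bound rests on a new inequality. In any independent cascade network, with probability $1-e^{-H}$, a cascade exceeds the largest single-node influence by a factor of at most $O(1+K^{1/3}H^{2/3})$. Near-critical Erdős–Rényi graphs are extremal.

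## 1 Introduction

In online learning with graph feedback, playing an arm reveals the rewards of its out-neighbors (Mannor and Shamir 2011). Li et al. (2020) let each edge be live with its own probability, independently in each round. In their one-step case the learner sees the live out-neighbors of the played arm. In their cascade case it sees every arm reachable along live edges, as when a promotion spreads through a social network. For both cases they prove an asymptotic lower bound $c^*\log T$, where $c^*$ is the value of a linear program, and give algorithms of the same order.

That program uses only the probability that one arm reveals another. The realized feedback can be far from its expectation, and Li et al. ask whether this discrepancy makes probabilistic graphs inherently harder than deterministic ones. We study the question by giving the learner all realizations in advance. Such a *clairvoyant* learner faces a known sequence of deterministic graphs and can explore in the most favorable rounds. The factor by which it beats $c^*\log T$ measures the cost of the randomness.

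At polynomial horizons and with comparable gaps, this factor is sublogarithmic for one-step feedback. For cascades it can be polynomial, but its exponent never exceeds $1/3$.

We make three contributions.

1. We prove that every independent cascade network on $K$ nodes, with arbitrary directions, probabilities and node weights, obeys tail and variance bounds at scale $K^{1/3}$. Both bounds are sharp.
2. We prove finite-time, gap-dependent lower bounds for clairvoyant learners in the one-step and cascade cases.
3. We construct instances and algorithms that attain these lower bounds up to universal constants, jointly in the number of arms, the horizon and the gap ratio.

**Related work.** Linear programming lower bounds for graph feedback go back to Buccapatnam et al. (2014) and Wu et al. (2015). Marinov et al. (2022) study their finite-time behavior on deterministic graphs, and Degenne et al. (2018) study rare free observations. Esposito et al. (2022) obtain nearly optimal minimax rates for random graphs whose realizations are hidden when the learner acts.

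The distinction between informed and uninformed learners is standard for adversarial graph sequences (Alon et al. 2017; Cohen et al. 2016). Alon et al. (2015, Theorem 9) separate the two in minimax regret, using weakly observable graphs with dependent edges. We consider gap-dependent regret, independent edges and self-observing arms.

The cascade model is that of Kempe et al. (2003). The result closest to our inequality is due to Sadeh et al. (2020). They bound the variance of a cascade by its mean, times the largest single-node influence, times the number of diffusion steps. Spaeh et al. (2026) bound exponential moments, also step by step. Without a step limit the number of steps can be $K-1$, and we replace this factor by $O(K^{1/3})$. For unit weights, the tree-graph method of Aizenman and Newman (1984) gives a factor $\sqrt{KH}$ where we obtain $K^{1/3}H^{2/3}$. Appendix A credits the percolation techniques that we borrow.

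## 2 Settings

The arms form the node set $V=[K]$, $K\ge2$, of a known directed graph $G=(V,E,p)$ with $p:E\to(0,1]$. In round $t$, each edge $e$ is *live* independently with probability $p_e$, which gives a graph $G_t$. Rewards are independent of each other and of the graphs, and arm $j$ has law $\mathcal N(\theta_j,1)$. Playing $i_t$ reveals the rewards of a set $O_t(i_t)$.

**One-Step Triggering.** $O_t(i)$ is the set of out-neighbors of $i$ in $G_t$.

**Cascade Triggering.** $O_t(i)$ is the set of nodes reachable from $i$ in $G_t$.

In either case, write $\pi_{ij}=\mathbb P[j\in O_t(i)]$. The regret is $R_\theta(T)=T\max_i\theta_i-\mathbb E\sum_{t\le T}\theta_{i_t}$.

We evaluate it at a vector $\theta\in[0,1]^K$ with a unique best arm, labeled $1$. Let $\Delta_i=\theta_1-\theta_i$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme positive gaps. Put
$$\kappa=\Delta_{\max}/\Delta_{\min},\qquad L=\log T .$$
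All regret bounds use the following two assumptions.

**Assumption 1 (self-observation).** $p_{ii}=1$ for every $i$.

**Assumption 2 (horizon).** $T\ge(8K/\Delta_{\min})^{20}$.

We have not optimized numerical constants.

An algorithm is *blind* if it chooses $i_t$ from past feedback alone, as in Li et al. (2020). It is *clairvoyant* if it may also use $G_1,\dots,G_T$. Both kinds may know $T$.

As a finite-time form of consistency, call an algorithm *admissible* if $R_{\theta'}(T)\le T^{3/4}$ for every $\theta'\in[0,2]^K$. Let $R^{\rm bl}$ and $R^{\rm cl}$ be the infima of $R_\theta(T)$ over admissible blind and admissible clairvoyant algorithms.

The constant of Li et al. is
$$c^*=\min\Big\{\langle c,\Delta\rangle:\ c\ge0,\ \sum_i\pi_{ij}c_i\ge 2/\Delta_j^2\ \text{ for all }j\ne1\Big\}.\tag{1}$$
Their additional constraint on arm 1 costs nothing under Assumption 1. By duality,
$$c^*=\max\Big\{\sum_{j\ne1}2w_j/\Delta_j^2:\ w\ge0,\ w_1=0,\ \sum_j\pi_{ij}w_j\le\Delta_i\ \text{ for all }i\Big\}.\tag{2}$$
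We write $w(U)=\sum_{j\in U}w_j$. The two improvement factors are
$$\Gamma_{\rm one}=\kappa\min\Big\{K,\frac{L}{\log(\kappa L)}\Big\},\qquad \Gamma_{\rm cas}=\min\big\{K,\ \kappa K^{1/3}L^{2/3}\big\}.$$

## 3 Finite-Time Lower Bounds

Fix an optimal $w$ in (2). Assumption 1 gives $w_j\le\Delta_j$. Also $w(V)\le c^*/2$, and $w(O_t(1))=0$ almost surely. A play of arm $i$ collects weight at most $\Delta_i$ on average. The next lemma reduces our question to the upper tail of that weight.

**Lemma 1.** *Let $m_j$ be the number of observations of arm $j$. Every admissible clairvoyant algorithm satisfies*
$$\mathbb E_\theta\, m_j\ge \frac{L}{10\Delta_j^2}\qquad(j\ne1).\tag{3}$$
*Moreover, $R^{\rm bl}\ge c^*L/20$. If $a>0$ satisfies $\mathbb P[w(O_t(i))>a\Delta_i]\le T^{-3}$ for all $i\neq1$, then $R^{\rm cl}\ge c^*L/(40a)$.*

**Proof.** Obtain $\theta'\in[0,2]^K$ by adding $2\Delta_j$ to $\theta_j$. The graph sequence has the same law under both vectors. The divergence between the two histories, with all graphs included, is therefore $2\Delta_j^2\,\mathbb E_\theta m_j$.

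Let $N_1$ count the plays of arm 1. Lemma 12(i) and admissibility give
$$\tfrac12e^{-2\Delta_j^2\mathbb E_\theta m_j}\le \mathbb P_\theta[N_1\le T/2]+\mathbb P_{\theta'}[N_1>T/2]\le\frac{4T^{-1/4}}{\Delta_{\min}}.$$
Since $\log(8/\Delta_{\min})\le L/20$, this proves (3). Multiplying by $w_j$ and summing,
$$\mathbb E\sum_t w(O_t(i_t))\ge c^*L/20.\tag{4}$$

For a blind algorithm, $i_t$ is independent of $G_t$, so the left side is at most $R_\theta(T)$. For a clairvoyant algorithm, use the pathwise bound
$$w(O_t(i_t))\le a\Delta_{i_t}+w(V)\sum_i\mathbf 1\{w(O_t(i))>a\Delta_i\}.$$
The left side of (4) is then at most $aR_\theta(T)+c^*K/(2T^2)\le aR_\theta(T)+c^*L/40$. $\square$

### 3.1 Lower Bound for One-Step Triggering

**Theorem 2.** *In the one-step case, every instance satisfies*
$$R^{\rm cl}\ge \frac{c^*\log T}{240\,\Gamma_{\rm one}}.$$

**Proof.** Fix $i\ne1$. The variable $w(O_t(i))/\Delta_{\max}$ is a sum of independent variables in $[0,1]$. Its mean is at most $\mu=\Delta_i/\Delta_{\max}$, and $\mu\ge1/\kappa$.

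Let $y=6\kappa L/\log(\kappa L)$, so that $y\ge e\sqrt{\kappa L}$. Lemma 12(ii) gives
$$\mathbb P[w(O_t(i))>y\Delta_i]\le(e/y)^{y/\kappa}\le T^{-3}.$$
In addition, $w(O_t(i))\le K\Delta_{\max}\le\kappa K\Delta_i$ always. Apply Lemma 1 with $a=6\Gamma_{\rm one}$. $\square$

### 3.2 Lower Bound for Cascade Triggering

Observations within a cascade are dependent, so the Chernoff bound does not apply. Its replacement is our main result.

Consider any directed graph on $K$ nodes with independently live edges, and any node weights $w\ge0$. Let $S(A)$ be the set reachable from $A\subseteq V$ along live edges, including $A$. Define
$$X_A=w(S(A)),\qquad \sigma(A)=\mathbb E X_A,\qquad \chi=\max_v\sigma(\{v\}).$$

**Theorem 3 (cube-root law).** *For every $A\subseteq V$ and $H>0$,*
$$\mathbb P\big[X_A>2\sigma(A)+45\,\chi K^{1/3}H^{2/3}\big]\le e^{-H},\tag{5}$$
$$\operatorname{Var}(X_A)\le83\,K^{1/3}\chi\,\sigma(A).\tag{6}$$

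The proof is in Appendix A. It charges the fluctuations of a cascade to edges that are indispensable for reaching some node. It then shows that a long chain of such edges is unlikely unless many nodes can reach its endpoint. The weighted total of these expected counts is at most $K\chi$.

**Theorem 4.** *In the cascade case, every instance satisfies*
$$R^{\rm cl}\ge\frac{c^*\log T}{3840\,\Gamma_{\rm cas}}.$$

**Proof.** The dual weights satisfy $\sigma(\{i\})\le\Delta_i$ and $\chi\le\Delta_{\max}\le\kappa\Delta_i$ for $i\ne1$. By (5) with $H=3L$, Lemma 1 applies with $a=96\kappa K^{1/3}L^{2/3}$.

It remains to prove the bound with $K$ in place of $\Gamma_{\rm cas}$. Let $U=\{j:\pi_{1j}=0\}$. If $U$ is empty, then $c^*=0$. Otherwise let $j$ have the smallest gap in $U$.

Every arm that can reveal $j$ lies in $U$, since otherwise $G$ would contain a path from $1$ to $j$. Thus (3) gives
$$R_\theta(T)\ge\Delta_j\,\mathbb E m_j\ge L/(10\Delta_j).$$
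Taking $c_i=2/\Delta_i^2$ on $U$ and $c_1$ large in (1) gives $c^*\le2K/\Delta_j$. Hence $R^{\rm cl}\ge c^*L/(20K)$. $\square$

## 4 Algorithm and Analysis

One template attains all of these bounds. Its input is a *rule*, meaning a fixed distribution over arms for each possible realized graph. The rule may be tuned to the instance, but the algorithm must remain admissible on every other instance. The lower bounds hold for such tuned algorithms too.

> **Algorithm 1: Explore and Verify**
>
> 1. Set $\tau=\lceil T^{2/3}\rceil$. For $t\le\tau$, draw $i_t$ from the rule applied to $G_t$.
> 2. Compute the observation counts $m_j$, the sample means $\hat\theta_j$ and the radii $b_j=\sqrt{6L/m_j}$.
> 3. If all $m_j\ge1$ and $\hat\theta_1-b_1>\hat\theta_j+b_j$ for all $j\ne1$, play arm 1 until the end.
> 4. Otherwise, play each arm $\tau$ more times. Then commit to the arm whose own new plays have the best average.

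The algorithm looks only at the current graph. It is blind if the rule ignores that graph.

**Lemma 5.** *Algorithm 1 is admissible for every rule. Suppose that the rule plays arm 1 with overall probability at least $1/2$, and that $\mathbb E m_j\ge200L/\Delta_j^2$ in line 2 for all $j\ne1$. Then*
$$R_\theta(T)\le\mathbb E\sum_{t\le\tau}\Delta_{i_t}+1/T.$$

The proofs for this section are in Appendix B.

### 4.1 Blind Case

We first check that $c^*\log T$ is the right blind benchmark at these horizons. Call an instance *regular* if $c^*>0$ and each $\pi_{1j}$ is either $0$ or at least $T^{-1/3}$. The second condition ensures that the observations which (1) treats as free arrive in time.

**Theorem 6.** *In both feedback models, every regular instance satisfies*
$$c^*L/20\le R^{\rm bl}\le101\,c^*L.$$

For the two constructions below, fix any $K\ge16$, $\kappa\ge1$ and $T\ge(8K\kappa)^{20}$. Every node has a self-loop, $\theta_1=1$, and arm 2 is a *probe* with gap $1/\kappa$.

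### 4.2 One-Step Case

The other $n=K-2$ arms are *leaves* with gap $1$. Set $p_{12}=1$, and set $p_{2j}=1/(\kappa n)$ for each leaf $j$. The rule plays the probe only when unusually many of its edges are live.

**Theorem 7.** *This instance is regular, has gap ratio $\kappa$, and satisfies*
$$R^{\rm cl}\le801\,c^*\log T/\Gamma_{\rm one}.$$

### 4.3 Cascade Case

Split the other arms into $n=\lfloor K/2\rfloor-1$ *core* nodes with gap $1$ and $n'=K-2-n$ *leaves* with gap $1/\kappa$. Put
$$k=\Big\lfloor\min\big\{n/2,\ (n^2L/16)^{1/3}\big\}\Big\rfloor,\qquad\varepsilon=k/n.$$
Apart from the self-loops, the edges are as follows.

- The probe points to one fixed core node, the *root*, with probability $1/\kappa$.
- Each core node points to each other core node with probability $(1-\varepsilon)/n$.
- Each core node points to each leaf with probability $\rho=\min\{1,\kappa\varepsilon/n'\}$.

A cascade in the core has mean size at most $1/\varepsilon$. The rule waits for the rare rounds in which its size is $\varepsilon n$.

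**Theorem 8.** *This instance is regular, has gap ratio $\kappa$, and satisfies*
$$R^{\rm cl}\le15000\,c^*\log T/\Gamma_{\rm cas}.$$

Theorems 2, 4 and 6–8 together determine the cost of randomness.

**Corollary 9.** *Let $K\ge16$, $\kappa\ge1$ and $T\ge(8K\kappa)^{20}$. Over regular instances with these parameters that satisfy Assumptions 1 and 2,*
$$\sup\frac{R^{\rm bl}}{R^{\rm cl}}=\begin{cases}\Theta(\Gamma_{\rm one})&\text{in the one-step case},\\ \Theta(\Gamma_{\rm cas})&\text{in the cascade case},\end{cases}$$
*with universal implied constants.*

### 4.4 Discussions

Li et al. treat a cascade as a one-step graph with edge probabilities $\pi_{ij}$. This preserves $c^*$, and by Theorem 6 it preserves the order of the blind regret on regular instances. It does not preserve the clairvoyant regret. Take the instance of Theorem 8 with $\kappa=1$ and $L\le K$. Its clairvoyant regret is $O(c^*(L/K)^{1/3})$, whereas that of its one-step counterpart is $\Omega(c^*\log L)$.

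Both parts of Theorem 3 are sharp, already for unit weights and a single seed. Use the graph of Lemma 13 with $n=K$.

- For $2\log K+3\le H\le K$, take $\varepsilon=\frac12(H/K)^{1/3}$ and $k=\lfloor\varepsilon K\rfloor$. With probability at least $e^{-H}$, the cascade has size $k\ge\frac18\chi K^{1/3}H^{2/3}$.
- For $\varepsilon=K^{-1/3}$, we have $\sigma=\chi\le K^{1/3}$. The second moment is at least $e^{-4}\sum_{k\le K^{2/3}}\sqrt k=\Omega(K)$, so the variance is $\Omega(K^{1/3}\chi\sigma)$.

The variance bound also applies to Monte Carlo simulation. By Chebyshev's inequality and a median of averages, $O(K^{1/3}\eta^{-2}\log(1/\delta))$ simulated graphs estimate $\sigma(A)$ to within $\eta\max\{\sigma(A),\chi\}$ with probability $1-\delta$. A union bound over seed sets of size $s$ then gives a $(1-\eta)$-optimal set from
$$O\big(sK^{1/3}\eta^{-2}\log(K/\delta)\big)$$
simulations. This is the estimator of Sadeh et al. (2020), whose bound for unrestricted cascades has $K$ in place of $K^{1/3}$.

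## 5 Conclusion and Future Work

We have determined, up to universal constants, how far the $c^*\log T$ regret can be improved by removing all uncertainty about the graph. Independent one-step edges leave little to exploit. Cascades leave more, and the near-critical Erdős–Rényi graph is the extreme case.

Our regret bounds assume Gaussian rewards and self-observation, and the matching algorithms are tuned to the instance and the horizon. It would be interesting to find the best anytime algorithm, to treat graphs without self-loops, and to identify the sharp constant in (5).

## A Proof of Theorem 3

Lemma 10 combines the ghost field of Aizenman and Barsky (1987) with the Cauchy–Schwarz argument of Aizenman et al. (1987) and O'Donnell and Servedio (2007). Lemma 11 is the main new step. It restarts the cascade at a pivotal edge, as in Menshikov (1986); for related height bounds on trees, see Lyons (1992) and Addario-Berry (2019). The final argument uses relative entropy along an exploration (Dewan and Muirhead 2023) and a sequential coupling with a conditioned measure (Vanneuville 2023).

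Let $\omega_e$ indicate that $e$ is live. Fix a root $o$ and write $S=S(\{o\})$. Let $S^e$ be the set reachable from $o$ after deleting $e$, and let $D_e=S\setminus S^e$. Call $e$ a *bridge* if $D_e\ne\emptyset$. Define the *bridge depth*
$$B=\max_{v\in S}\ \sum_{e:\,v\in D_e}(1-p_e),$$
and put $\phi_h(x)=1-e^{-hx}$.

**Lemma 10.** *For every $h>0$,*
$$\sum_e(1-p_e)\,\mathbb E\big[\phi_h(|S|)-\phi_h(|S^e|)\big]\le h^{-1/2}\,\mathbb E\phi_h(|S|).$$

**Proof.** Mark each node independently with probability $1-e^{-h}$. Let $F$ indicate that $S$ contains a mark, and let $M=\mathbb EF=\mathbb E\phi_h(|S|)$.

Determine $F$ as follows. Inspect the mark of $o$. While no mark has been found, query an unqueried edge from a reached node to an unreached node, if there is one. When the edge is live, add its head and inspect the mark there. Let
$$Z=\sum_{e\text{ queried}}(\omega_e-p_e).$$
The transcript determines $F$, and unqueried edges keep their original law given the transcript. Hence
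$$\mathbb E[FZ]=\sum_e\mathbb E[F(\omega_e-p_e)]=\sum_e(1-p_e)\,\mathbb E\big[\phi_h(|S|)-\phi_h(|S^e|)\big].$$

Let $I$ be the number of inspected nodes. Exactly $F$ of them are marked, so $(1-e^{-h})\mathbb EI=M$. Exactly $I-1$ queried edges are live. Orthogonality of martingale increments gives
$$\mathbb EZ^2\le\mathbb E\sum_{e\text{ queried}}p_e=\mathbb EI-1\le\mathbb EI-M=\frac{M}{e^h-1}\le\frac Mh.$$
By Cauchy–Schwarz, $\mathbb E[FZ]\le M/\sqrt h$. $\square$

**Lemma 11.** *For every rooted graph and every $\ell>0$, with $h=400/\ell^2$,*
$$\mathbb P[B\ge\ell]\le2\,\mathbb E\phi_h(|S|)\le\frac{800\,\mathbb E|S|}{\ell^2}.$$

**Proof.** The second inequality follows from $\phi_h(x)\le hx$. The first holds for $\ell\le20$, because then $2\phi_h(|S|)\ge2(1-e^{-1})>1$. It therefore suffices to prove it for $\ell>20$, assuming it for $\ell/2$ on all rooted graphs.

Fix $e=(u,u')$. This edge is a bridge exactly when it is live, $u\in S^e$ and $u'\notin S^e$. Condition on $e$ being a bridge and on $S^e=U$. This event involves only edges with tails in $U$, so the graph induced on $V\setminus U$ keeps its original law. The set reachable from $u'$ in that graph is $D_e$, since $e$ is the only live edge leaving $U$.

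Call the bridge $e$ *deep* if this induced graph, rooted at $u'$, has bridge depth at least $\ell/2$. The induction hypothesis and the inequality $\phi_{4h}\le4\phi_h$ give
$$\begin{aligned}
\mathbb E\big[e^{-h|S|}\mathbf 1\{e\text{ is deep}\}\big]
&\le2\,\mathbb E\big[e^{-h|S^e|}\phi_{4h}(|D_e|)\big]\\
&\le8\,\mathbb E\big[e^{-h|S^e|}\phi_{h}(|D_e|)\big]
=8\,\mathbb E\big[\phi_h(|S|)-\phi_h(|S^e|)\big].
\end{aligned}\tag{7}$$

Suppose $B\ge\ell$, and let $v$ attain the maximum. List the edges $e$ with $v\in D_e$ as $e_1,\dots,e_r$, in their order along a simple live path from $o$ to $v$. Every live path from the head of $e_i$ to $v$ uses $e_{i+1},\dots,e_r$, since otherwise one of these could also be avoided from $o$.

Thus $e_i$ is deep whenever $\sum_{i'\le i}(1-p_{e_{i'}})\le\ell/2$. Each summand is at most 1, so
$$\sum_{e\text{ deep}}(1-p_e)\ge\ell/2-1\ge9\ell/20.$$
Combining this with (7) and Lemma 10,
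$$\mathbb E\big[e^{-h|S|}\mathbf 1\{B\ge\ell\}\big]\le\frac{20}{9\ell}\cdot\frac{8}{\sqrt h}\,\mathbb E\phi_h(|S|)=\frac89\,\mathbb E\phi_h(|S|).$$
Finally, $\mathbf 1\{B\ge\ell\}\le\phi_h(|S|)+e^{-h|S|}\mathbf 1\{B\ge\ell\}$. Taking expectations completes the induction. $\square$

**Proof of Theorem 3.** The case $\chi=0$ is trivial, so scale the weights to make $\chi=1$. The argument uses only $\chi\le1$.

**Reverse the edges.** Let $B_j$ be the bridge depth of the reversed graph rooted at $j$. Thus, for any node $v$ that reaches $j$, the sum of $1-p_e$ over the edges common to all live paths from $v$ to $j$ is at most $B_j$.

Let $n_j$ be the expected number of nodes that reach $j$. Then $\sum_jw_jn_j=\sum_v\sigma(\{v\})\le K$. Integrating Lemma 11 gives, for every $\ell>0$,
$$\sum_jw_j\,\mathbb E(B_j-\ell)_+\le800K/\ell.\tag{8}$$

**Couple with a conditioned cascade.** Since $X_A\le K$, we may assume $H\le K$ in (5). Let $x=2\sigma(A)+45K^{1/3}H^{2/3}$ and $\mathcal E=\{X_A>x\}$. Suppose for contradiction that $\mathbb P[\mathcal E]>e^{-H}$.

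Explore from $A_1=A$ using a fixed order on the edges. At step $s$, query the first unqueried edge $e_s$ from $A_s$ to its complement. If the answer is 1, add its head to form $A_{s+1}$; otherwise set $A_{s+1}=A_s$. Stop when no such edge remains, and call the final set $A_\infty$. With truthful answers, $A_\infty=S(A)$, so the transcript determines $\mathcal E$.

Write $p_s=p_{e_s}$. Let $q_s$ be the probability of the answer 1 under $\mathbb P[\,\cdot\mid\mathcal E]$, given the earlier answers. Because $\mathcal E$ is increasing and the edges are independent, $q_s\ge p_s$.

Now draw $\omega$ from the *unconditioned* law and generate the answers as follows. If $\omega_{e_s}=1$, answer 1. Otherwise answer 1 with probability $(q_s-p_s)/(1-p_s)$, using a fresh coin, and in that event call the step *forced*.

The answers have the law of the exploration conditioned on $\mathcal E$. Hence, by the chain rule for relative entropy,
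$$\bar x:=\mathbb E\,w(A_\infty)>x,\qquad \mathbb E\sum_s{\rm kl}(q_s,p_s)=\log\frac1{\mathbb P[\mathcal E]}<H.\tag{9}$$
From here on, $S(\cdot)$ and $B_j$ refer to $\omega$, so (8) still applies.

Let $\mathcal F_s$ record the edge states and coins used before step $s$. Given $\mathcal F_s$, the unqueried edges have their original product law. Let $Y_s$ be the set of nodes that are reachable from $A_s$ when $e_s$ is made live, but not when it is deleted. This set does not depend on $\omega_{e_s}$.

Each node of $Y_s$ is reached from the head of $e_s$ by a live path avoiding $A_s$. Such a path uses only unqueried edges. Therefore
$$g_s:=\mathbb E[w(Y_s)\mid\mathcal F_s]\le1.$$

The set $S(A_s)$ changes only at forced steps, when it gains exactly $Y_s$. Given $\mathcal F_s$, a step is forced with probability $q_s-p_s$, independently of $Y_s$. At termination no live edge leaves $A_\infty$, so $S(A_\infty)=A_\infty$. Consequently
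$$\bar x=\sigma(A)+\mathbb E\sum_s(q_s-p_s)g_s.$$
For $0<\lambda\le1$, apply Lemma 12(iii) with $\eta=\lambda g_s$. Using (9) and $g_s^2\le g_s$, we obtain
$$\bar x\le\sigma(A)+\frac H\lambda+\lambda W,\qquad W:=\mathbb E\sum_sp_s(1-p_s)g_s.\tag{10}$$

**Charge $W$ to bridges.** Given $\mathcal F_s$, the variables $\omega_{e_s}$ and $Y_s$ are independent. Hence
$$W=\sum_jw_j\,\mathbb E\sum_s(1-p_s)\mathbf 1\{\omega_{e_s}=1,\ j\in Y_s\}.$$

Fix $j$, and suppose that some step satisfies the event in the indicator. At the first such step, choose $v\in A_s$ with a live path to $j$. In particular, $j\in A_\infty$.

At this and every later such step, $v\in A_s$ and $j\in Y_s$. So $e_s$ lies on every live path from $v$ to $j$. The edges $e_s$ are distinct, and the inner sum is therefore at most
$$B_j\mathbf 1\{j\in A_\infty\}\le\ell\,\mathbf 1\{j\in A_\infty\}+(B_j-\ell)_+.$$
By (8),
$$W\le\ell\bar x+800K/\ell\qquad\text{for every }\ell>0.\tag{11}$$

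**The tail bound.** Take $\ell=1/(2\lambda)$ in (10) and (11), and then $\lambda=(H/K)^{1/3}/15$. This gives
$$\bar x\le2\sigma(A)+\frac{2H}\lambda+3200\lambda^2K\le2\sigma(A)+45K^{1/3}H^{2/3}=x,$$
which contradicts (9). This proves (5).

**The variance bound.** Run the exploration with truthful answers. The derivation of (11) is unchanged, and now $\bar x=\sigma(A)$. The martingale $M_s=\mathbb E[X_A\mid\mathcal F_s]$ has increments $(\omega_{e_s}-p_s)g_s$. Optimizing over $\ell$ in (11),
$$\operatorname{Var}(X_A)=\mathbb E\sum_sp_s(1-p_s)g_s^2\le W\le57\sqrt{K\sigma(A)}.\tag{12}$$

Let $y=K^{1/3}$. If $\sigma(A)\ge y$, then (12) implies (6). Otherwise, stop when $M_s$ first reaches $y$ or the exploration ends. The stopped value lies in $[0,y+1]\subseteq[0,2y]$ and has mean $\sigma(A)$. Its variance is thus at most $2y\sigma(A)$, and it reaches $y$ with probability at most $\sigma(A)/y$.

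On that event, $X_A$ is conditionally the weight of a cascade from the current reached set, in the graph with the queried edges deleted. This cascade has mean at most $2y$, and deleting edges cannot increase $\chi$. By (12), its conditional variance is at most $57\sqrt{2Ky}\le81y^2$. Off that event, the conditional variance is zero.

The law of total variance gives $\operatorname{Var}(X_A)\le83\,y\,\sigma(A)$. $\square$

## B Proofs of the Upper Bounds

Assumption 2 gives $T\ge2^{80}$ and $K/\Delta_{\min}^2\le T^{1/10}/64$. Together with $L\le8T^{1/20}$, these imply
$$1600\,KL/\Delta_{\min}^2\le T^{1/3}.\tag{13}$$

**Proof of Lemma 5.** The first $\tau$ actions and graphs are independent of the rewards. Conditional on them, each sample mean with $m_j\ge1$ is Gaussian with variance $1/m_j$. Under any mean vector, all confidence intervals are therefore correct except with probability at most $2KT^{-3}$. When they are correct, line 3 commits only if arm 1 is optimal.

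The arm chosen in line 4 has gap at most twice the largest estimation error. The expected gap is thus at most $2\sqrt{K/\tau}$. For every $\theta'\in[0,2]^K$,
$$R_{\theta'}(T)\le2(K+1)\tau+2T\sqrt{K/\tau}+4KT^{-2}\le12KT^{2/3}\le T^{3/4}.$$

Now consider $\theta$. Each $m_j$ is binomial, and $\mathbb Em_1\ge\tau/2\ge200L/\Delta_{\min}^2$ by (13). By Lemma 12(ii), all counts exceed half their means except with probability at most $KT^{-25}$. In that case $b_1,b_j<\Delta_j/4$ for each $j\ne1$, so the test passes whenever the intervals are correct. The regret after round $\tau$ is at most $T\cdot3KT^{-3}\le1/T$. $\square$

**Proof of Theorem 6.** The lower bound is part of Lemma 1. For the upper bound, let $c$ solve (1). Play each $i\ne1$ with probability $100Lc_i/\tau$, and play arm 1 otherwise. Since
$$\sum_{i\ne1}c_i\le c^*/\Delta_{\min}\le2K/\Delta_{\min}^2,$$
inequality (13) shows that arm 1 has probability at least $1/2$.

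If $\pi_{1j}=0$, feasibility of $c$ gives $\mathbb Em_j\ge200L/\Delta_j^2$. Otherwise $\mathbb Em_j\ge T^{1/3}/2$, which also suffices. Lemma 5 gives regret at most $100c^*L+1/T$.

Because $c^*>0$, some $\pi_{1j}$ vanishes. This forces $\sum_{i\ne1}c_i\ge2$, so $c^*\ge2\Delta_{\min}$ and $1/T\le c^*L$. $\square$

Both examples use the same kind of rule. Let $\mathcal G$ be an event on the realized graph with $\mathbb P[\mathcal G]\ge T^{-1/3}$, and let $N\le T^{1/3}/2$. When $\mathcal G$ occurs, play the probe with probability $N/(\tau\mathbb P[\mathcal G])\le1/2$. In all other cases play arm 1. The expected exploration cost is $N/\kappa$, and
$$\mathbb Em_j\ge N\,\mathbb P[j\in O_t(2)\mid\mathcal G].\tag{14}$$

**Proof of Theorem 7.** Weight 1 on each leaf and weight 0 elsewhere is feasible in (2), so $c^*\ge2n$. Each $\pi_{1j}$ is 0 or 1, so the instance is regular. Let
$$k=\min\Big\{n,\Big\lfloor\frac{L}{4\log(\kappa L)}\Big\rfloor\Big\}.$$
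The horizon condition gives $k\ge1$, and hence $k\ge\Gamma_{\rm one}/(8\kappa)$.

Let $\mathcal G$ be the event that the probe has live edges to at least $k$ leaves. Split the leaves into $k$ groups of size at least $n/(2k)$. Each group independently receives a live edge with probability at least $1-e^{-1/(2\kappa k)}\ge1/(4\kappa k)$. Therefore
$$\mathbb P[\mathcal G]\ge(4\kappa k)^{-k}\ge(\kappa L)^{-k}\ge T^{-1/4}.$$

Take $N=200Ln/k$, which is at most $T^{1/3}/2$ by (13). By symmetry, each leaf is observed with probability at least $k/n$ given $\mathcal G$. So (14) gives it $200L$ expected observations. The probe is observed in every round. Lemma 5 gives
$$R^{\rm cl}\le\frac{200Ln}{\kappa k}+\frac1T\le\frac{801\,c^*L}{\Gamma_{\rm one}}.\qquad\square$$

**Proof of Theorem 8.** By Lemma 13, a core node reaches at most $1/\varepsilon$ core nodes on average, and hence at most $n'\rho/\varepsilon\le\kappa$ leaves. The probe reaches at most one leaf on average. Thus weight $1/\kappa$ on each leaf and weight 0 elsewhere is feasible in (2), and
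$$c^*\ge2n'\kappa\ge(K-2)\kappa.$$
Arm 1 reveals only itself, so the instance is regular.

Let $\mathcal G$ be the event that the probe's edge to the root is live and that the root reaches exactly $k$ core nodes, itself included. Since $2\varepsilon^3n\le L/8$, Lemma 13 gives
$$\mathbb P[\mathcal G]\ge\kappa^{-1}k^{-3/2}e^{-2}T^{-1/8}\ge T^{-1/3}.$$

We have $k\ge2$ and $\varepsilon\ge\frac14\min\{1,(L/K)^{1/3}\}$. Therefore
$$\gamma:=\tfrac14\min\{1,\kappa\varepsilon^2\}\ge\frac{\Gamma_{\rm cas}}{64K}.$$
Take $N=200L\kappa^2/\gamma$. Since $\Gamma_{\rm cas}\ge16$, we have $N\le800KL\kappa^2\le T^{1/3}/2$.

Given $\mathcal G$, a play of the probe reveals the following.

- It reveals the probe with probability 1.
- It reveals each core node with probability at least $(k-1)/(n-1)\ge\varepsilon/2$, by symmetry.
- It reveals each leaf with probability $1-(1-\rho)^k\ge\frac12\min\{1,\rho k\}\ge\gamma$, because $n'\le2n$.

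By (14), the probe and each leaf receive at least $200L\kappa^2$ expected observations. Each core node receives at least $N\varepsilon/2\ge200L$. Lemma 5 gives
$$R^{\rm cl}\le\frac N\kappa+\frac1T\le\frac{12800\,K\kappa L}{\Gamma_{\rm cas}}+\frac1T\le\frac{15000\,c^*L}{\Gamma_{\rm cas}}.\qquad\square$$

## C Technical Lemmas

**Lemma 12 (standard inequalities).**

*(i) For probability measures $P,Q$ and an event $F$, we have $P[F]+Q[F^c]\ge\frac12e^{-{\rm KL}(P,Q)}$.*

*(ii) Let $X$ be a sum of independent variables in $[0,1]$. If $\mu\ge\mathbb EX$ and $y\ge1$, then $\mathbb P[X\ge y\mu]\le(e/y)^{y\mu}$. Also $\mathbb P[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.*

*(iii) For $p,q,\eta\in[0,1]$, we have $\eta(q-p)\le{\rm kl}(q,p)+\eta^2p(1-p)$, where ${\rm kl}$ is the Bernoulli divergence.*

Part (i) is the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2). Part (ii) consists of the multiplicative Chernoff bounds. For part (iii), let $\xi\sim{\rm Bernoulli}(p)$. The variational formula for relative entropy gives $\eta(q-p)\le{\rm kl}(q,p)+\log\mathbb Ee^{\eta(\xi-p)}$. Now use $e^z\le1+z+z^2$ for $|z|\le1$.

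The last lemma is the tree-component calculation of Erdős and Rényi (1960), with explicit constants.

**Lemma 13.** *Let $0<\varepsilon\le1/2$. In the complete directed graph on $n$ nodes, let each edge be live with probability $p=(1-\varepsilon)/n$. The set $S$ reachable from a fixed node satisfies $\mathbb E|S|\le1/\varepsilon$. For every integer $1\le k\le\varepsilon n$,*
$$\mathbb P[|S|=k]\ge k^{-3/2}\exp(-2-2\varepsilon^3n).$$

**Proof.** Counting paths gives $\mathbb E|S|\le\sum_{r\ge0}(np)^r=1/\varepsilon$.

An exploration queries each unordered pair at most once. So $|S|$ has the law of the size of a fixed node's component in the undirected graph $G(n,p)$. Counting only components that are trees, Cayley's formula gives
$$\begin{aligned}
\mathbb P[|S|=k]&\ge\binom{n-1}{k-1}k^{k-2}p^{k-1}(1-p)^{kn-k^2/2}\\
&=\frac{k^{k-1}}{k!}\,(1-\varepsilon)^{k-1}(1-p)^{kn-k^2/2}\prod_{i=1}^{k-1}\Big(1-\frac in\Big).
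\end{aligned}$$

Use $k!\le e\,k^{k+1/2}e^{-k}$, the inequality $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, and $p^2kn\le1$. The logarithm of $k^{3/2}\,\mathbb P[|S|=k]$ is then at least
$$\begin{aligned}
&(k-1)-k(\varepsilon+\varepsilon^2)-(1-\varepsilon)\Big(k-\frac{k^2}{2n}\Big)-1-\frac{k^2}{2n}-\frac{k^3}{3n^2}\\
&\qquad=-2-k\varepsilon^2-\frac{\varepsilon k^2}{2n}-\frac{k^3}{3n^2}\ \ge\ -2-2\varepsilon^3n.\qquad\square
\end{aligned}$$
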